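\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mubr}{\mu_{\mathrm{BR}}}
\newcommand{\thetabr}{\theta_{\mathrm{BR}}}
\newcommand{\thetaSE}{\theta_{\mathrm{SE}}}
\newcommand{\muSE}{\mu_{\mathrm{SE}}}
\newcommand{\SRdm}{\mathrm{SR}_L}
\newcommand{\SRag}{\mathrm{SR}_R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does the Slower Player Lead in Strategic Classification?\\ A Short Proof}
\author{Claude}
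\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a decision-maker and a strategic population both learn, the one who updates less often becomes the Stackelberg leader. This is the main theorem of Zrnic, Mazumdar, Sastry, and Jordan (2021). We give a self-contained proof of both of its halves in under two pages. Existing analyses of the decision-maker's derivative-free update pass to a smoothed objective and compute its gradient by Stokes' theorem. We need neither step: we pair each random direction with a \emph{mirror image} and apply convexity to three points on a line. A one-line compactness inequality then turns vanishing regret into convergence, for both orders of play. We obtain the same $O(\sqrt d\,T^{3/4})$ rate and the same limits, for the same dynamics. The original formal statements drop some terms from the regret bound and leave some regularity conditions unstated. We restore these, and show by example that the statements are false without the repairs.
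\end{abstract}

\section{Introduction}

People who are scored by a predictive model have reason to change the data they show it. \emph{Strategic classification} \cite{hardt,dong} describes this as a Stackelberg game, in which the institution commits to a model and the population answers. In a long interaction, however, nobody moves first in any literal sense. A lender who revises its rule once a year presents applicants with a fixed target. A platform that retrains every hour is itself doing the answering, and its users can learn what answer to expect.

Zrnic, Mazumdar, Sastry, and Jordan \cite{zrnic} turned this observation into a theorem. They call a decision-maker \emph{proactive} if it updates much less often than the agents, and \emph{reactive} if it updates much more often.

\begin{theorem}[Informal; \cite{zrnic}]
\label{thm:informal}
Against no-regret agents, a proactive decision-maker running a derivative-free method reaches the Stackelberg equilibrium in which it leads. A reactive decision-maker that keeps retraining reaches the Stackelberg equilibrium in which the agents lead.
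\end{theorem}

Its formal content is Theorems~3.1 and~3.6 of \cite{zrnic}. In this work we show that both follow from two elementary inequalities.

\subsection{Our contribution}

\paragraph{A reflection in place of smoothing.} The proactive decision-maker observes its risk $f$ at a point $\phi+\delta u$, where $u$ is a random unit vector, and takes a step along $u$. One has to show that, on average, the step makes progress toward the minimizer $\theta$. The known argument averages $f$ over a ball, differentiates the average by Stokes' theorem (extended to nonsmooth integrands), uses the ratio of the ball's volume to its surface area, and finally transfers a regret bound from the averaged function back to $f$.

We instead reflect $u$ in the hyperplane orthogonal to $\phi-\theta$, obtaining an equally likely direction $u'$. The points
\[
\theta+\delta u',\qquad \phi+\delta u',\qquad \phi+\delta u
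\]
are then collinear, and convexity of $f$ at these three points gives the required progress. No auxiliary objective is introduced, and no function is differentiated.

\paragraph{One pointwise inequality for both orders of play.} Both halves of the theorem need agents with small regret to be close to their optimum. Lemma~A.1 of \cite{zrnic} obtains this by contradiction, extracting a subsequence of horizons, counting bad rounds, and bounding the probability of a bad action in each. We use an inequality of the form
\[
\text{deviation from the optimum}\;\le\;\gamma+C_\gamma\cdot\text{excess loss},
\]
which can simply be averaged. Since it applies to any continuous measure of deviation, the two limits in the reactive case become instances of a single one.

\paragraph{The statements.} The two theorems are not correct exactly as printed in \cite{zrnic}, so no proof can reach them verbatim. The repairs leave the algorithm, its tuning, the limiting rate, and the equilibria unchanged. We list them in Section~\ref{sec:rational} and Remarks~\ref{rem:pro} and~\ref{rem:re}, and justify them by counterexamples.

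\subsection{Related work}

The model and the theorem are due to \cite{zrnic}. So is the idea, which we keep, of comparing the agents' play with their play against exact best responses. When the leader already knows its optimal strategy, steering a no-regret follower is immediate \cite[Proposition~6.1]{hartline}; here the leader must learn as well.

The derivative-free update is that of Flaxman, Kalai, and McMahan \cite{fkm}, brought to strategic classification by Dong et al.\ \cite{dong}. Its analysis uses smoothing and Stokes' theorem in \cite{fkm} and in the streamlined accounts of Hazan \cite[Chapter~6]{hazan} and Lattimore \cite[Chapter~5]{lattimore}, which are the simplest we know. The proof in \cite{zrnic} quotes the resulting gradient identity. That inexact function values are amplified by a factor $d/\delta$ is known \cite{beznosikov}, and Haghtalab et al.\ \cite{haghtalab} prove that the update tolerates approximate best responses in strategic classification.

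The conclusion of our reflection lemma is not new. It follows from the identity of \cite{fkm}, and Nesterov and Spokoiny \cite{nesterov} prove a Gaussian analogue. Our contribution is its direct proof, which we have not seen elsewhere. Pairing points by a reflection is an old device in symmetrization \cite{baernstein}. Two-point estimators \cite{shamir} use a different pairing, of $u$ with $-u$, inside the algorithm; ours occurs only in the analysis. The telescoping of squared distances is Zinkevich's \cite{zinkevich}, and the compactness inequality is the classical trick behind Korovkin's approximation theorem \cite{korovkin}. We prove both where they are needed.

\subsection{Organization}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dynamics} states the two halves of Theorem~\ref{thm:informal}. Section~\ref{sec:order} treats, for completeness, the companion result on which equilibrium the players prefer. Section~\ref{sec:discussion} closes with some remarks. All proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} holds the counterexamples, on which no proof depends.

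\section{Model}
\label{sec:model}

We follow the notation of \cite{zrnic}. All norms are Euclidean.

\subsection{Basic concepts and notation}

The decision-maker picks a model $\theta\in\Theta\subseteq\R^d$ and the agents pick an aggregate action $\mu\in\cM\subseteq\R^m$; both sets are closed and convex. The action induces a data distribution $\cP(\mu)$, under which the decision-maker has expected loss $L(\mu,\theta)$, convex in $\theta$, and the agents have expected loss $R(\mu,\theta)$. The best responses and the \emph{Stackelberg risks} are
\begin{align*}
\mubr(\theta)&=\argmin_{\mu\in\cM}R(\mu,\theta), & \SRdm(\theta)&=L(\mubr(\theta),\theta),\\
\thetabr(\mu)&=\argmin_{\theta\in\Theta}L(\mu,\theta), & \SRag(\mu)&=R(\mu,\thetabr(\mu)).
\end{align*}
The \emph{decision-maker's equilibrium} $\thetaSE$ minimizes $\SRdm$ over $\Theta$, and the \emph{agents' equilibrium} $\muSE$ minimizes $\SRag$ over $\cM$. As in \cite{zrnic}, all these minimizers exist and are unique.

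Time is divided into epochs $t=1,\dots,T$. In each, the slower player moves once and the faster player then moves $\tau$ times. The actions at the end of epoch $t$ are $\mu_t$ and $\theta_t$. When the agents are faster, their moves in that epoch are $\mu_{t,1},\dots,\mu_{t,\tau}$, with mean $\bar\mu_t$. All iterates depend on $\tau$. When $\tau$ varies, we keep the slower player's starting point and random seeds the same.

\subsection{Rational behavior on the two timescales}
\label{sec:rational}

\paragraph{Proactive decision-maker.} Within an epoch the agents face one model, and rationality means that they have no regret against it: for each $t$,
\begin{equation}
\label{eq:A1}
\frac1\tau\sum_{j=1}^\tau\E\Big[R(\mu_{t,j},\theta_t)-\min_{\mu}R(\mu,\theta_t)\Big]\to0\quad\text{as }\tau\to\infty. \tag{A1}
\end{equation}

\paragraph{Reactive decision-maker.} The agents move by $\mu_t=D_t(\mu_1,\theta_1,\dots,\mu_{t-1},\theta_{t-1},\xi_t)$, where $D_t$ is a fixed map and $\xi_t$ is a fresh random seed. Their updates are \emph{continuous} if each $D_t$ is continuous for every value of the seed. Let $\mu_1^*,\mu_2^*,\dots$ be the actions that the same maps and seeds produce when every action $\mu$ is answered by exactly $\thetabr(\mu)$. Of the no-regret condition in \cite{zrnic}, which ranges over response functions, we need only the instance for $\thetabr$:
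\begin{equation}
\label{eq:A2}
\frac1T\sum_{t=1}^T\E\,\SRag(\mu_t^*)-\SRag(\muSE)\to0\quad\text{as }T\to\infty. \tag{A2}
\end{equation}
The decision-maker achieves \emph{iterate convergence} if, for each $t$,
\begin{equation}
\label{eq:A3}
\theta_t-\thetabr(\mu_t)\to0\quad\text{in probability as }\tau\to\infty. \tag{A3}
\end{equation}

Conditions \eqref{eq:A1} and \eqref{eq:A3} refer to the actions actually played, which is how the proofs in \cite{zrnic} apply them. They hold, for instance, when the faster player's guarantee is uniform over the opponent's action and the starting point. A guarantee for each fixed action separately would not suffice (Appendix~\ref{app:examples}, (d) and (f)).

\section{Learning dynamics}
\label{sec:dynamics}

We now state the two halves of Theorem~\ref{thm:informal} and compare each with its original.

\subsection{Convergence to decision-maker's equilibrium}

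Starting from $\phi_1\in\Theta$, the proactive decision-maker draws $u_t$ uniformly from the unit sphere, independently of the past, and sets
\begin{equation}
\label{eq:update}
\theta_t=\phi_t+\delta u_t,\qquad
\phi_{t+1}=\Pi_\Theta\Big(\phi_t-\eta_t\frac d\delta L(\bar\mu_t,\theta_t)u_t\Big),
\end{equation}
where $\Pi_\Theta$ is the projection onto $\Theta$. As in \cite{zrnic}, models may be deployed in the closed $\delta$-neighborhood $\Theta_\delta$ of $\Theta$, and the hypotheses on the losses refer to this set. Write
\[
\Reg_T=\sum_{t=1}^T\big(\E\,\SRdm(\theta_t)-\SRdm(\thetaSE)\big),\qquad \epsilon_t=\E\|\bar\mu_t-\mubr(\theta_t)\|.
\]

\begin{theorem}
\label{thm:pro}
Let $\Theta$ have diameter $D_\Theta<\infty$, let $|L|\le B$, let $L$ be $\beta_\mu$-Lipschitz in $\mu$, and let $\SRdm$ be convex and $\beta$-Lipschitz. Then update \eqref{eq:update} with $\eta_t=\eta_0d^{-1/2}t^{-3/4}$ and $\delta=\delta_0d^{1/2}T^{-1/4}$ satisfies
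\begin{equation}
\label{eq:finite}
\Reg_T\le C_0\sqrt d\,T^{3/4}+\frac d\delta\,\beta_\mu D_\Theta\sum_{t=1}^T\epsilon_t,
\qquad C_0=\frac{D_\Theta^2}{2\eta_0}+\frac{2\eta_0B^2}{\delta_0^2}+3\beta\delta_0 .
\end{equation}
If also $\cM$ is compact, $R$ is continuous, and the agents satisfy \eqref{eq:A1}, then
\begin{equation}
\label{eq:limit}
\lim_{\tau\to\infty}\Reg_T\le C_0\sqrt d\,T^{3/4}.
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:pro}
Theorem~3.1 of \cite{zrnic} differs in three places. First, its constant is $D_\Theta^2/(2\eta_0)+2B^2/\delta_0^2$. The proof there leads to our $C_0$, but a factor $\eta_0$ and the term $3\beta\delta_0$ are lost in the final substitution. Second, its error term lacks the factor $d/\delta$, which is lost when expectations are taken. Third, it does not mention continuity of $R$. Its proof takes for granted that actions at least a given distance from the best response have excess loss bounded away from zero, and this is all we use continuity for. The printed statement fails on each of the three counts (Appendix~\ref{app:examples}, (a)--(c)).
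\end{remark}

\subsection{Convergence to strategic agents' equilibrium}

For a reactive decision-maker no particular algorithm is prescribed, and neither Stackelberg risk need be convex.

\begin{theorem}
\label{thm:re}
Let $\cM$ be compact and let $\SRag$ and $\thetabr$ be continuous. Suppose that the agents' updates are continuous and that \eqref{eq:A2} and \eqref{eq:A3} hold. Then
\begin{equation}
\label{eq:agents}
\lim_{T\to\infty}\lim_{\tau\to\infty}\frac1T\sum_{t=1}^T\E\,\SRag(\mu_t)=\SRag(\muSE).
\end{equation}
If also $L$ is continuous and each $L(\mu_t,\theta_t)$ is uniformly integrable as $\tau$ varies (which is automatic when $L$ or $\Theta$ is bounded), then
\begin{equation}
\label{eq:dm}
\lim_{T\to\infty}\lim_{\tau\to\infty}\frac1T\sum_{t=1}^T\E\,L(\mu_t,\theta_t)=L(\muSE,\thetabr(\muSE)).
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:re}
Theorem~3.6 of \cite{zrnic} has the same conclusions. It assumes that $\SRag$ and $\SRdm$ are Lipschitz, which we do not need. It omits the conditions on $\thetabr$ and $L$, without which it is false (Appendix~\ref{app:examples}, (e), (g), (h)). Its proof does rely on such conditions: it applies the continuous mapping theorem to $\thetabr$, treats $V(\mu)=L(\mu,\thetabr(\mu))$ as Lipschitz, and appeals to continuity for $\E[L(\mu_t,\theta_t)-V(\mu_t)]\to0$. If one prefers to assume exactly those three facts, our proof still gives \eqref{eq:dm}, by taking $H=V$ in \eqref{eq:H} below.
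\end{remark}

\section{Preferred order of play}
\label{sec:order}

The second informal theorem of \cite{zrnic} compares the two equilibria in logistic regression. The unmanipulated data are $(x_0,y)\in\R^d\times\{0,1\}$, with $\E\|x_0\|<\infty$ so that the risk is finite. Agents with label $0$ shift their features by $\mu\in\cM=\{\mu:\|\mu\|\le\rho\}$. Thus $R(\mu,\theta)=-\ip\mu\theta$ and $L(\mu,\theta)=F(\theta,\ip\mu\theta)$, where
\[
F(\theta,s)=\E\big[y\log(1+e^{-\ip{x_0}\theta})+(1-y)\log(1+e^{\ip{x_0}\theta+s})\big].
\]

\begin{proposition}[{\cite[Proposition~4.2]{zrnic}}]
\label{prop:logistic}
In this game neither player is worse off when the agents lead:
\[
L(\muSE,\thetabr(\muSE))\le\SRdm(\thetaSE),\qquad \SRag(\muSE)\le R(\mubr(\thetaSE),\thetaSE).
\]
\end{proposition}

Here we follow the original argument, except that the usual tangency proof of the envelope theorem replaces its two gradient computations.

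\section{Discussion}
\label{sec:discussion}

Smoothing identifies the whole mean of the one-point estimator, as the gradient of some function. A regret bound uses only one component of that mean, the one pointing at the comparator. A single reflection controls this component, and that is why the vector calculus can be dropped. The lemma concerns one function in one round, so it can also replace the smoothing step in the bandit problem of \cite{fkm} with Lipschitz losses. Likewise, our proof of \eqref{eq:finite} does not use that $\bar\mu_t$ is an average, so it covers the last-iterate variant in \cite[Remark~3.2]{zrnic}.

We have not revisited the supplementary results of \cite{zrnic} on nonconvex risks and on epochs of constant length. The regret rate drawn there from Theorem~3.4 uses the error term without the factor $d/\delta$, and we make no claim about it.

\newpage
\appendix

\section{Proofs}
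\label{app:proofs}

\begin{lemma}[Reflection]
\label{lem:reflect}
Let $f:\Theta_\delta\to\R$ be convex and $\beta$-Lipschitz, and let $u$ be uniform on the unit sphere. For all $\phi,\theta\in\Theta$,
\[
\frac d\delta\,\E\big[f(\phi+\delta u)\ip u{\phi-\theta}\big]\;\ge\; f(\phi)-f(\theta)-2\beta\delta .
\]
\end{lemma}

\begin{proof}
Call the right-hand side $\Delta$. We may assume $v=\phi-\theta\ne0$. Put $\lambda=2\ip uv/\|v\|^2$, so that $u'=u-\lambda v$ is the mirror image of $u$ in $v^\perp$ and $\ip{u'}v=-\ip uv$. We claim that
\begin{equation}
\label{eq:pair}
f(\phi+\delta u)\ip uv+f(\phi+\delta u')\ip{u'}v\;\ge\;2\delta\,\frac{\ip uv^2}{\|v\|^2}\,\Delta .
\end{equation}
Exchanging $u$ and $u'$ changes neither side, so assume $\ip uv\ge0$. The points $\theta+\delta u'$, $\phi+\delta u'$, $\phi+\delta u$ of $\Theta_\delta$ lie on a line in this order, with successive differences $v$ and $\delta\lambda v$. By convexity, and then by the Lipschitz bound,
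\[
f(\phi+\delta u)-f(\phi+\delta u')\;\ge\;\delta\lambda\big(f(\phi+\delta u')-f(\theta+\delta u')\big)\;\ge\;\delta\lambda\Delta .
\]
Multiplying by $\ip uv$ gives \eqref{eq:pair}. Now take expectations in \eqref{eq:pair}. The two terms on the left have the same mean because $u'$ is also uniform, and $\E\ip uv^2=\|v\|^2/d$ by symmetry.
\end{proof}

\begin{lemma}
\label{lem:compact}
Let $G\ge0$ and $h$ be continuous functions on a compact set, with $h=0$ wherever $G=0$. For every $\gamma>0$ there is a constant $C_\gamma$ such that $|h|\le\gamma+C_\gamma G$.
\end{lemma}

\begin{proof}
On the compact set $\{|h|\ge\gamma\}$ we have $G>0$, so $|h|/G$ has an upper bound $C_\gamma\ge0$ there.
\end{proof}

We also use the continuous mapping theorem in the following form: if $\Phi(\xi,e)$ is continuous in $e$ for each value of a random seed $\xi$, and $e\to0$ in probability, then $\Phi(\xi,e)\to\Phi(\xi,0)$ in probability. (Pass to subsequences along which $e\to0$ almost surely.)

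\subsection{Proof of Theorem \ref{thm:pro}}

Write $f=\SRdm$, $v_t=\phi_t-\thetaSE$, and $e_t=L(\bar\mu_t,\theta_t)-f(\theta_t)$, so that $\E|e_t|\le\beta_\mu\epsilon_t$. The update is $\phi_{t+1}=\Pi_\Theta(\phi_t-\eta_tg_t)$, where $g_t=\frac d\delta(f(\theta_t)+e_t)u_t$ has norm at most $dB/\delta$. Apply Lemma~\ref{lem:reflect} conditionally on $\phi_t$, and use $f(\theta_t)\le f(\phi_t)+\beta\delta$ and $\|v_t\|\le D_\Theta$:
\[
\E f(\theta_t)-f(\thetaSE)\le\E\ip{g_t}{v_t}+3\beta\delta+\frac d\delta\beta_\mu D_\Theta\epsilon_t .
\]
Projection does not increase the distance to $\thetaSE$, so $\|v_{t+1}\|^2\le\|v_t-\eta_tg_t\|^2$. Therefore
\[
\sum_{t=1}^T\ip{g_t}{v_t}\le\sum_{t=1}^T\Big(\frac{\|v_t\|^2-\|v_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2\Big)
\le\frac{D_\Theta^2}{2\eta_T}+\frac{d^2B^2}{2\delta^2}\sum_{t=1}^T\eta_t ,
\]
by summation by parts, as $1/\eta_t$ is increasing. The two displays and $\sum_{t\le T}t^{-3/4}\le4T^{1/4}$ give \eqref{eq:finite}.

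Under the further hypotheses, $\mubr$ has a closed graph and takes values in a compact set, so it is continuous. Apply Lemma~\ref{lem:compact} on $\cM\times\Theta_\delta$ with $G=R(\mu,\theta)-R(\mubr(\theta),\theta)$ and $h=\|\mu-\mubr(\theta)\|$:
\[
\epsilon_t\le\frac1\tau\sum_{j=1}^\tau\E\,h(\mu_{t,j},\theta_t)\le\gamma+\frac{C_\gamma}\tau\sum_{j=1}^\tau\E\,G(\mu_{t,j},\theta_t).
\]
The last term tends to zero by \eqref{eq:A1}, and $\gamma$ is arbitrary. Hence $\epsilon_t\to0$, and \eqref{eq:finite} gives \eqref{eq:limit}. The limit there exists because, for fixed $u_1,\dots,u_t$, the value $f(\theta_t)$ is a continuous function of $e_1,\dots,e_{t-1}$, bounded by $B$, and these errors tend to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:re}}

Let $H$ be any continuous function on $\cM\times\Theta$ such that each $H(\mu_t,\theta_t)$ is uniformly integrable as $\tau$ varies. We show that
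\begin{equation}
\label{eq:H}
\lim_{T\to\infty}\lim_{\tau\to\infty}\frac1T\sum_{t=1}^T\E\,H(\mu_t,\theta_t)=H(\muSE,\thetabr(\muSE)).
\end{equation}
The choices $H(\mu,\theta)=\SRag(\mu)$, which is bounded, and $H=L$ then give \eqref{eq:agents} and \eqref{eq:dm}. Subtracting a constant, we may assume that $h(\mu)=H(\mu,\thetabr(\mu))$ vanishes at $\muSE$.

Substitute $\theta_s=\thetabr(\mu_s)+e_s$ into the agents' updates. For fixed seeds, this expresses $(\mu_t,\theta_t)$ as a continuous function of $e_1,\dots,e_t$, the same for all $\tau$, whose value at zero is $(\mu_t^*,\thetabr(\mu_t^*))$. By \eqref{eq:A3} and uniform integrability, $\E H(\mu_t,\theta_t)\to\E h(\mu_t^*)$ as $\tau\to\infty$. Lemma~\ref{lem:compact} on $\cM$, with $G=\SRag-\SRag(\muSE)$, gives
\[
\Big|\frac1T\sum_{t=1}^T\E\,h(\mu_t^*)\Big|\le\gamma+\frac{C_\gamma}T\sum_{t=1}^T\E\,G(\mu_t^*).
\]
The last term tends to zero by \eqref{eq:A2}, and $\gamma$ is arbitrary. \qed

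\medskip
This completes the proof of Theorem~\ref{thm:informal}.

\subsection{Proof of Proposition \ref{prop:logistic}}

The function $F$ is differentiable and nondecreasing in $s$, so $\SRdm(\theta)=F(\theta,\rho\|\theta\|)\ge L(\mu,\theta)$ for all $\mu\in\cM$. Hence $L(\muSE,\thetabr(\muSE))\le L(\muSE,\thetaSE)\le\SRdm(\thetaSE)$.

If $\thetaSE=0$, then $R(\cdot,\thetaSE)=0=\SRag(0)\ge\SRag(\muSE)$. Otherwise let $\mu^\circ=\mubr(\thetaSE)$. The function $F(\theta,\rho\|\theta\|)-L(\mu^\circ,\theta)$ is nonnegative on $\R^d$ and vanishes at $\thetaSE$, so its gradient vanishes there. Thus the first-order optimality condition at $\thetaSE$ passes from $\SRdm$ to the convex function $L(\mu^\circ,\cdot)$, which means that $\thetabr(\mu^\circ)=\thetaSE$. Therefore $\SRag(\muSE)\le\SRag(\mu^\circ)=R(\mu^\circ,\thetaSE)$. \qed

\section{Why the printed statements need repair}
\label{app:examples}

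Every example fits the model of \cite{zrnic}, with $\cP(\mu)$ the point mass at $\mu$.

\paragraph{Proactive decision-maker.} Take $d=1$, $\Theta=[-1,1]$, $\cM=[-4,4]$, $\phi_1=0$, $\delta_0=1$, and
\[
L(\mu,\theta)=c(\mu+\theta^2),\qquad R(\mu,\theta)=(\mu-\theta)^2,\qquad c>0.
\]
Then $\mubr(\theta)=\theta$, $\thetaSE=-\frac12$, $B=8c$, $\delta=T^{-1/4}$, and $\Reg_T=c\sum_t\big(\E(\phi_t+\frac12)^2+\delta^2\big)$. Unless stated otherwise, $c=\eta_0=1$. Let $a_\tau=\frac1\tau\sum_{j\le\tau}1/j$, which decreases strictly to zero.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{The constant.} Let the agents best respond exactly and let $\eta_0=c^{-2}$. The printed bound is $130c^2T^{3/4}$, whereas $\Reg_T\ge c\sqrt T$. For any $T$, the bound fails once $c$ is small.

\item \emph{The error term.} Let $\bar\mu_t=-\theta_t^2$. The observed loss is zero, so $\phi_t=0$ for all $t$ and $\Reg_T\ge T/4$. Yet $\sum_t\epsilon_t=\delta T=T^{3/4}$. The coefficient of $\sum_t\epsilon_t$ must therefore be of order at least $1/\delta$.

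\item \emph{Continuity of $R$.} Redefine $R$ to be $0$ if $\mu=\theta$; for $\mu\ne\theta$, let it be $\mu+\theta^2$ if this is positive and $1$ if not. Best responses are unchanged. The actions $\mu_{t,j}=-\theta_t^2+1/j$ satisfy \eqref{eq:A1}. The observed loss is $a_\tau$, so $\phi_t\to0$ and $\lim_\tau\Reg_T\ge T/4$.

\item \emph{No regret for fixed models only.} Keep the original $R$, and let $\eta_0=1/10$ and $\mu_{1,j}=\theta_1+1/j$. For large $\tau$ we have $\phi_2=-\frac1{10}(1+(\delta+a_\tau/\delta)u_1)\in[-\frac14,\frac14]$. A given $\theta$ is a possible value of $\phi_2\pm\delta$ for only finitely many such $\tau$; let $N(\theta)$ be the largest, or $0$ if there is none. In later epochs the agents answer $\theta$ with $-\theta^2$ for $N(\theta)$ steps, and with $\theta$ afterwards. They have no regret against any fixed model, but $\phi_t=\phi_2$ for $t\ge2$, so $\Reg_T\ge T/16$.
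\end{enumerate}

\paragraph{Reactive decision-maker.} Take $\cM=\Theta=[0,1]$ and $R(\mu,\theta)=\mu$, so that $\SRag(\mu)=\mu$ and $\muSE=0$. In each example $\SRdm(\theta)=|\theta|$, and the agents' updates are continuous and have no regret against every response function.

\begin{enumerate}[label=(\alph*),leftmargin=*,start=5]
\item \emph{Continuity of $\thetabr$.} Let $\mu_1=0$, $\mu_2=\theta_1$, and $\mu_t=|\theta_2-\theta_1|(1-\theta_1)^t$ for $t\ge3$. Against a fixed response function $\mu_t\to0$, since either $\theta_1>0$, or $\mu_2=\mu_1$ and so $\theta_2=\theta_1$. Now let $L=|\theta-\mathbf 1\{\mu>0\}|$ and $\theta_t=\max\{1/\tau,\thetabr(\mu_t)\}$. Then \eqref{eq:A3} holds, but $\mu_t=(1-1/\tau)^{t+1}\to1$ as $\tau\to\infty$ for every $t\ge3$, and \eqref{eq:agents} fails.

\item \emph{Iterate convergence for fixed actions only.} Keep these agents and let $L=|\theta|$. The decision-maker answers $\mu$ with $1$ if $\mu=1/\tau$ and with $1/\tau$ otherwise. This tends to $\thetabr(\mu)=0$ for each fixed $\mu$, yet the agents' actions are the same as in (e).

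\item \emph{Continuity of $L$.} Let $L=|\theta|+\mathbf 1\{\mu>0\}$, $\mu_t=1/t$, and $\theta_t=0$. The two sides of \eqref{eq:dm} are $1$ and $0$.

\item \emph{Uniform integrability.} Take $\Theta=\R$ instead, with $L=|\theta|$ and $\mu_t=0$. Let $\theta_t$ equal $\tau$ with probability $1/\tau$ and $0$ otherwise. Again \eqref{eq:A3} holds and the two sides of \eqref{eq:dm} are $1$ and $0$.
\end{enumerate}

\end{document}
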